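# Data-Acquisition Time of Integral Reinforcement Learning Under Bounded Matched FDI Attacks: Order-Sharp Bounds for Polynomial Critics on Manipulators and Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract**—Predefined-time integral reinforcement learning reserves part of its deadline for collecting an informative replay stack. This paper studies how short that phase can be. An explicit, model-free binary probe is constructed for smooth control-affine plants that are strongly accessible with brackets of length at most $r$. Suppose that the state stays in a compact domain and that the attack is matched and has smaller amplitude than the probe. A record of length $T_E\le1$ with window $T\le T_E/2$ then gives a polynomial critic of degree $D$ a stack whose normalized least singular value is at least $(T/T_E)(cT_E^r)^D$. For fully actuated manipulators with at least two joints, and for controllable linear plants started at the origin, no bounded input improves on this except in the constant $c$, even with a known model and no attack. For these plants and small thresholds, this determines the shortest acquisition time up to a constant factor. On the same manipulators, an arbitrarily small unmatched disturbance prevents informativity forever once $D$ is large. The constants in the positive results are not explicit.

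## I. Introduction

Learning within an assigned deadline requires informative data within an assigned deadline. Vu and Doan [1] make this explicit for integral reinforcement learning (IRL) with experience replay [2], under input constraints and false-data-injection (FDI) attacks. Their deadline is

$$T_p=T_E+T_W+T+T_X,$$

where the terms account for data acquisition, critic learning, one reinforcement window, and state convergence. The required critic gain is proportional to $1/(T_W\sigma_{\min}^2)$, where $\sigma_{\min}$ is the least singular value of the replay matrix. The term $T_E$ is not derived in [1]. It is assumed that a probe, such as a sum of sinusoids, can be certified to reach a given $\sigma_{\min}$ in a known time. Yet the drift is unknown, and the attacker acts through the same channel as the probe.

Existing excitation results do not supply this certificate. Karg *et al.* [3] give frequency conditions under which a sinusoidal state trajectory excites a polynomial critic. Universal-input theorems [4], [5] and the zero–one law of [6] are qualitative. Finite-sample guarantees are available for discrete-time analytic systems with random inputs [7]. For linear discrete-time plants, Peregudin and Dinh [8] compare short experiments with the best plant-informed ones. These works do not determine the conditioning of a nonlinear critic jointly in its degree and the record length under attack.

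The difficulty is that a trajectory is only a curve in $\mathbb R^n$. Remez inequalities such as those of [9] bound a polynomial by its values on sets of dimension greater than $n-1$. A curve supports such a bound with loss $C^D$ exactly when it is not pluripolar. Diederich and Fornæss [10] constructed a smooth nonpluripolar curve, whereas sufficiently regular graphs are pluripolar [11]. Here the curve cannot be drawn freely, since an unknown plant and an adversary produce it.

The contributions are fourfold. First, an explicit probe attains the informativity level $(T/T_E)(cT_E^r)^D$ for $2T\le T_E\le1$. This holds for smooth strongly accessible plants on a compact domain, under every matched attack weaker than the probe. Second, when $T_E/T$ is bounded, the probe is within a factor $C^D$ of every bounded-input experiment from the same state, for each such plant and each polynomial. Third, a matching converse gives the acquisition time, for small thresholds, on the manipulators and linear plants named in the abstract. Finally, two obstructions are proved. A fixed sum of sinusoids on an analytic closed loop with $n\ge2$ yields a level of at most $Ce^{-cN}$ for $N$ polynomial features, although $e^{-CN^{1/n}}$ is attainable. On manipulators, unmatched disturbances can make $T_E$ infinite for large $D$.

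Several ideas are borrowed. Reducing a doubling index from scale to scale follows Logunov and Malinnikova [12]. Deriving Schwarz lemmas from Lelong numbers goes back to Bombieri and Waldschmidt; see [13]. The role of the controllability index in short-time estimates is classical [14].

**Notation:** $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. $\mathbb B(z,R)$ is a closed *complex* ball, and $\mathbb B_R:=\mathbb B(0,R)$. The oscillation of $F$ is $\operatorname{osc}_\Omega F:=\max_{x,x'\in\Omega}|F(x)-F(x')|$. The pullback of a vector field $X$ by $\Theta$ is $\Theta^*X$. Plurisubharmonic is abbreviated psh; $\log|G|$ is psh when $G$ is holomorphic.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

**Lemma 1 (Classical facts [15]–[17]).**

(a) If $\varphi$ is psh, then $\max_{\mathbb B(z,\rho)}\varphi$ is a convex function of $\log\rho$.

(b) A polynomial $P$ of degree at most $D$ satisfies $\max_{\mathbb B(z,R)}|P|\le(R/\rho)^D\max_{\mathbb B(z,\rho)}|P|$ for $R\ge\rho$. If $|P|\le1$ on a given real cube, then $|P|\le C^D$ on any given bounded complex set.

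(c) A sequence of psh functions that is uniformly bounded above on a domain either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a psh function $\varphi\not\equiv-\infty$.

(d) (Siu) Let $\varphi\not\equiv-\infty$ be psh on a domain, and let $\gamma>0$. The points $z$ where the Lelong number $\liminf_{\zeta\to z}\varphi(\zeta)/\log\|\zeta-z\|$ is at least $\gamma$ form a proper complex-analytic subset.

### B. The Data-Acquisition Problem

Let $\Omega\subset\mathbb R^n$ be compact, with the origin in its interior. During the acquisition interval $[0,T_E]$, the plant is

$$\dot x=f(x)+g(x)(u+a),\qquad u=u_0(x)+u_{\rm ex}(t)\in\mathbb R^m. \tag{1}$$

Here $u_0$ is the initial policy and $u_{\rm ex}$ is the probe. The signal $a$ collects the attack and any matched disturbance.

**Assumption 1 (Plant class).** The pair $(f,g)$ belongs to a compact set $\mathcal P$ in the $C^\infty$ topology on a neighborhood of $\Omega$. For every plant in $\mathcal P$, the Lie brackets of $f,g_1,\dots,g_m$ of length at most $r$, other than $f$ itself, span $\mathbb R^n$ at every point of $\Omega$.

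**Assumption 2 (Inputs and operating domain).** The policy $u_0$ is Lipschitz, $\|u_{\rm ex}(t)\|_\infty\le\bar u_e$, and $\|u_0(x)\|_\infty+\bar u_e<\bar u$, where $\bar u$ is the actuator bound. The attack is any measurable signal with $\|a(t)\|_\infty\le\bar a<\bar u_e$. For every such attack, the state remains in $\Omega$ on $[0,T_E]$.

The last condition is automatic when $x(0)$ is interior to $\Omega$ and $T_E$ is small. The attacker may know the plant and the whole probe in advance.

An *experiment* is any trajectory of the plant in $\Omega$ whose total input has maximum norm at most $M:=2\bar u$. It may use feedback and full knowledge of the model. Unless stated otherwise, $c,C>0$ depend only on $\mathcal P,\Omega,r,u_0,\bar u,\bar u_e,\bar a$, and may change from line to line.

For a basis $\phi:\mathbb R^n\to\mathbb R^N$ and times $t_i\in[T,T_E]$, the replay matrix of [1] is

$$\mathbf\Phi=\left[\frac{\Delta\phi(t_i)}{1+\|\Delta\phi(t_i)\|^2}\right]_{i=1}^k,\qquad \Delta\phi(t):=\phi(x(t))-\phi(x(t-T)).$$

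Write $\sigma_{\min}(\mathbf\Phi):=\min_{\|W\|=1}\|\mathbf\Phi^\top W\|$. Repeating samples inflates this number, so its normalized form is $\sigma_{\min}(\mathbf\Phi)/\sqrt k$.

**Definition 1 (Informativity level).** Let $\|\Delta F\|_x:=\max_{T\le t\le T_E}|F(x(t))-F(x(t-T))|$. For $D\ge1$, set

$$\mathcal I_D:=\inf_P\frac{\|\Delta P\|_x}{\operatorname{osc}_\Omega P},$$

where $P$ ranges over nonconstant real polynomials of degree at most $D$.

The polynomials of degree at most $D$ that vanish at the origin form a space of dimension $N=\binom{n+D}{n}-1$. Let $\phi$ be a basis of this space such that, for a fixed $B\ge1$,

$$B^{-D}\|W\|\le\operatorname{osc}_\Omega(W^\top\phi)\le B^D\|W\|.$$

The monomials qualify, by Lemma 1(b) and the Cauchy estimates.

**Lemma 2 (Level and replay conditioning).** Every stack satisfies $\sigma_{\min}(\mathbf\Phi)/\sqrt k\le B^D\mathcal I_D$. The stack of $k=N$ windows maximizing $|\det[\Delta\phi(t_i)]|$ satisfies $\sigma_{\min}(\mathbf\Phi)/\sqrt k\ge\mathcal I_D/(2NB^{3D})$.

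*Proof.* The first claim follows from $\|\mathbf\Phi^\top W\|\le\sqrt k\,\|\Delta(W^\top\phi)\|_x$. For the second, assume $\mathcal I_D>0$, so that the maximal determinant is nonzero. By Cramer's rule, each $\Delta\phi(t)$ is a combination of the $\Delta\phi(t_i)$ with coefficients in $[-1,1]$. Since $\|\Delta\phi\|\le B^D$,

$$\mathcal I_DB^{-D}\|W\|\le\|\Delta(W^\top\phi)\|_x\le2B^{2D}\sqrt N\,\|\mathbf\Phi^\top W\|.\qquad∎$$

Thus $\mathcal I_D$ is the best normalized singular value available from the record, up to factors exponential in $D$.

## III. Attack-Resilient Probing

### A. The Cantor Probe

Let $b:=2^{2m+1}+1$, and call $[0,1]$ the *cell* of generation zero. Divide each cell into $b$ equal intervals, numbered $0,\dots,b-1$. The closed even-numbered intervals are the cells of the next generation. The $2^{2m}$ open odd-numbered intervals are *gaps* of that generation. Label them, in a fixed order, with the vectors $\varsigma\in\{-1,1\}^{2m}$.

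Let $E_J$ be the set of left endpoints of the cells of generation $J$. Let $\mathcal C$ be the Cantor set of points that lie in a cell of every generation. It contains the endpoints of all cells and gaps.

For $J\in\mathbb N\cup\{\infty\}$, let $\psi_J$ equal the label on each gap of generation at most $J$, and equal $(1,\dots,1)$ elsewhere. Split it into halves $\psi_J^{(1)},\psi_J^{(2)}\in\{-1,1\}^m$. Choose a positive integer multiple $\tau$ of $T$ with $\tau\le1$ and $2\tau\le T_E$. The probe is

$$u_{\rm ex}(t)=\begin{cases}\bar u_e\,\psi_J^{(1)}(t/\tau),&0\le t<\tau,\\ \bar u_e\,\psi_J^{(2)}(t/\tau-1),&\tau\le t<2\tau,\end{cases}\tag{2}$$

and it may be switched off afterward. It switches at most $4b^J$ times.

Only the sign pattern of the probe will be used. Put $\eta:=(\bar u_e-\bar a)/2$. Let $\mathcal V_J$ be the set of measurable $v:[0,1]\to[-M,M]^{2m}$ for which some $v^0\in[-M,M]^{2m}$ satisfies

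$$\varsigma_j\,(v_j(s)-v_j^0)\ge\eta,\qquad j=1,\dots,2m,\tag{3}$$

almost everywhere on each gap of generation at most $J$, where $\varsigma$ is the label of the gap.

**Lemma 3 (No hypersurface contains the probed trajectory).** Let $Z_0,\dots,Z_{2m}$ be smooth vector fields whose brackets span the whole space at $0$. Let $\dot z=Z_0(z)+\sum_jv_jZ_j(z)$, with $z(0)=0$ and $v\in\mathcal V_\infty$. A holomorphic germ at $0$ that vanishes at $z(s)$ for all small $s\in\mathcal C$ is zero.

*Proof.* Let $\mathcal Z$ be the ideal of smooth real germs that vanish at $z(s)$ for all small $s\in\mathcal C$. Fix $H\in\mathcal Z$ and a small $s\in\mathcal C$. Put $\xi_j:=(Z_jH)(z(s))$ and $\xi':=\xi_0+\sum_{j\ge1}v_j^0\xi_j$.

The cells containing $s$ shrink to $s$, and each contains a gap with every label. The function $H\circ z$ vanishes at both ends of such a gap. Averaging its derivative over the gap gives

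$$0=\xi'+\sum_{j\ge1}(\bar v_j-v_j^0)\xi_j+o(1),$$

where $\bar v$ is the mean of $v$ on the gap. Choose the label with $\varsigma_j\xi_j=|\xi_j|$, and then its negative. By (3),

$$\xi'+\eta\sum_{j\ge1}|\xi_j|\le0\le\xi'-\eta\sum_{j\ge1}|\xi_j|.$$

Hence $\xi_0=\dots=\xi_{2m}=0$, so $\mathcal Z$ is stable under every $Z_j$ and under their brackets. Near $0$, the coordinate derivatives are smooth combinations of brackets, so $\mathcal Z$ is stable under them too. All derivatives of every $H\in\mathcal Z$ therefore vanish at $0$. Apply this to the real and imaginary parts of the holomorphic germ on real points. ∎

### B. The Window System and Its Scaling Charts

The pair $(y_1,y_2)=(x(t),x(t+\tau))$ obeys a control-affine system with $2m$ inputs and vector fields

$$X_0=(f(y_1),f(y_2)),\qquad X_j=(g_j(y_1),0),\qquad X_{m+j}=(0,g_j(y_2)).$$

A bracket of $X_0,\dots,X_m$ that involves some $X_j$ with $j\ge1$ has second component zero. Its first component is the corresponding bracket of the plant. The symmetric statement holds for the other inputs. By Assumption 1, the brackets of length at most $r$ therefore span $\mathbb R^{2n}$ on $\Omega^2$.

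**Lemma 4 (Uniform polynomial charts).** There are $\tilde n\ge2n$, integer weights $1\le w_i\le r$, and constants $h_1\in(0,1]$ and $\Lambda\ge1$ with the following property. For every plant in $\mathcal P$ and every $y^0\in\Omega^2$, there exist:

- a set $U\subset\mathbb R^{\tilde n}$ containing the real ball of radius $c$ about $(y^0,0)$;
- smooth fields $\tilde X_j$ near $U$, bounded by $C$, whose first $2n$ components are $X_j$;
- real polynomial automorphisms $\Theta_p$, $p\in U$, with $\Theta_p(0)=p$, such that the degrees and coefficients of $\Theta_p^{\pm1}$ are bounded by $C$.

Set $\delta_h:=\operatorname{diag}(h^{w_i})$, $\Theta_{p,h}:=\Theta_p\circ\delta_h$, and $X_j^{p,h}:=h\,\Theta_{p,h}^*\tilde X_j$. For $p\in U$ and $0<h\le h_1$, the following hold.

(a) On the real ball $\|z\|\le2$, the fields $X_j^{p,h}$ and their derivatives of each order are bounded uniformly in all the data. A fixed list of $\tilde n$ of their brackets has determinant at least $1/2$ there.

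(b) If $p'=\Theta_{p,h}(z')\in U$ with $\|z'\|\le1$, then $\Psi:=\Theta_{p,h}^{-1}\circ\Theta_{p',h}$ satisfies

$$\mathbb B(z',\rho/\Lambda)\subset\Psi(\mathbb B_\rho)\subset\mathbb B(z',\Lambda\rho),\qquad0<\rho\le1.\tag{4}$$

*Proof.* See Appendix A. ∎

The charts are polynomial, so they extend to complex space even when the plant is not analytic.

For $h\le h_1$, call $y:[0,1]\to U$ a *$(J,h)$-arc* if

$$\dot y=h\Big(\tilde X_0(y)+\sum_jv_j\tilde X_j(y)\Big),\qquad v\in\mathcal V_J.$$

Its restriction to a cell of generation $i\le J$, reparametrized by $[0,1]$, is a $(J-i,b^{-i}h)$-arc. With $p=y(0)$, the curve $z:=\Theta_{p,h}^{-1}\circ y$ solves

$$\dot z=X_0^{p,h}(z)+\sum_jv_jX_j^{p,h}(z),\qquad z(0)=0.\tag{5}$$

Fix $s_0\in(0,1]$ such that the right side has norm at most $1/s_0$ whenever $\|z\|\le2$ and $\|v\|_\infty\le M$. Then $\|z(s)\|\le1$ on $[0,s_0]$.

### C. Halving the Doubling Index

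Let $G\not\equiv0$ be holomorphic on a connected neighborhood of $\Theta_{p,h}(\mathbb B_e)$. Define its logarithmic size and its doubling index by

$$\mu:=\max_{\mathbb B_1}\log|G\circ\Theta_{p,h}|,\qquad \nu:=\max_{\mathbb B_e}\log|G\circ\Theta_{p,h}|-\mu.$$

**Lemma 5 (Halving step).** There are constants $J_0,C_0$, independent of $G$, with the following property. Every $(J_0,h)$-arc from $p$ has a point $p'=y(s)$ with $s\in E_{J_0}$ such that, for $h':=b^{-J_0}h$,

$$\Theta_{p',h'}(\mathbb B_e)\subset\Theta_{p,h}(\mathbb B_e),\qquad\nu'\le\nu/2,\qquad\mu'\ge\mu-C_0\nu.$$

Here $\mu',\nu'$ are computed at $(p',h')$.

*Proof.* **Step 1: a uniform Schwarz lemma.** Put $\rho_J:=b^{-rJ}/\Lambda$. The following holds for all large $J$. Let $z$ be the curve (5) of any $(J,h)$-arc. Let $\varphi\le1$ be psh on the open ball of radius $e$, with $\max_{\mathbb B_1}\varphi=0$. Then some $s\in E_J\cap[0,s_0]$ satisfies

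$$\max_{\mathbb B(z(s),\rho_J)}\varphi\ge-\tfrac J4\log b.\tag{6}$$

Suppose not, and take counterexamples $(z_J,v_J,\varphi_J)$ with $J\to\infty$. The plant, $p$ and $h$ may vary with $J$. By Lemma 4(a), the Arzelà–Ascoli theorem and Lemma 1(c), one may pass to a subsequence along which:

- the fields in (5) converge with all derivatives to fields $Z_j$, whose brackets span at $0$;
- $v_J\to v$ weakly-$*$, and the offsets $v_J^0$ converge;
- $z_J\to z$ uniformly on $[0,s_0]$;
- $\varphi_J\to\varphi\not\equiv-\infty$ in $L^1_{\rm loc}$.

On each fixed gap, (3) passes to the weak limit, so $v\in\mathcal V_\infty$. Since (5) is affine in the input, the limit solves $\dot z=Z_0+\sum_jv_jZ_j$.

Fix $s\in\mathcal C\cap[0,s_0]$, and let $s_J$ be the left endpoint of its cell of generation $J$. Then $z_J(s_J)\to z(s)$. Apply Lemma 1(a) between the radii $\rho_J$ and $1$, using the failure of (6). For $\rho_J<\rho<1$,

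$$\max_{\mathbb B(z_J(s_J),\rho)}\varphi_J\le1+\frac{J\log b}{4\log(1/\rho_J)}\log\rho.$$

The fraction tends to $1/(4r)$. Thus $\varphi\le1+\frac1{4r}\log\rho$ almost everywhere on the open ball of radius $\rho$ about $z(s)$. By the submean inequality, this holds everywhere on that ball.

The Lelong number of $\varphi$ is therefore at least $1/(4r)$ at every such point $z(s)$. By Lemma 1(d), a nonzero holomorphic germ vanishes at all those near $0$. This contradicts Lemma 3.

**Step 2: descent.** Fix $J_0$ so large that (6) holds and that $\epsilon:=b^{-J_0}$ and $R:=1/(\Lambda\epsilon)$ satisfy

$$1+C_0\le\tfrac12\log R,\qquad C_0:=\tfrac14\log(1/\epsilon).$$

In particular, $R>e$. If $\nu=0$, then $G$ is constant by the maximum principle, and $s=0$ works. Otherwise, apply (6) to $\varphi=(\log|G\circ\Theta_{p,h}|-\mu)/\nu$, and set $p'=y(s)$.

One has $\Theta_{p',h'}=\Theta_{p,h}\circ\Psi\circ\delta_\epsilon$. Since $\delta_\epsilon\mathbb B_1\supset\mathbb B_{\epsilon^r}$, (4) gives $\Psi(\delta_\epsilon\mathbb B_1)\supset\mathbb B(z(s),\rho_{J_0})$. Hence $\mu'\ge\mu-C_0\nu$.

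Since $\delta_\epsilon\mathbb B_R\subset\mathbb B_{1/\Lambda}$, (4) also gives $\Psi(\delta_\epsilon\mathbb B_R)\subset\mathbb B_2$. This proves the asserted inclusion and shows that $\log|G\circ\Theta_{p',h'}|\le\mu+\nu$ on $\mathbb B_R$. Lemma 1(a), at the radii $1<e<R$, now yields

$$\nu'\le\frac{\mu+\nu-\mu'}{\log R}\le\frac{(1+C_0)\nu}{\log R}\le\frac\nu2.\qquad∎$$

**Proposition 1 (Large values on the arc).** If $J\ge J_0\lceil\log_2(1+4\nu)\rceil$, then every $(J,h)$-arc from $p$ satisfies

$$\max_{0\le s\le1}|G(y(s))|\ge\tfrac12e^{\mu-2C_0\nu}.$$

*Proof.* Apply Lemma 5 on nested cells $\lceil\log_2(1+4\nu)\rceil$ times. The losses in $\mu$ form a geometric series. This gives a point $p_*$ on the arc and a scale at which $\mu_*\ge\mu-2C_0\nu$ and $\nu_*\le1/4$.

The Schwarz–Pick lemma, applied on complex lines through $0$, shows that a holomorphic $H$ satisfies $\max_{\mathbb B_1}|H|\le|H(0)|+e^{-1}\max_{\mathbb B_e}|H|$. Therefore $|G(p_*)|\ge(1-e^{-3/4})e^{\mu_*}\ge e^{\mu_*}/2$. ∎

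## IV. Informativity Within a Prescribed Time

**Theorem 1 (Resilient informativity).** Let Assumptions 1 and 2 hold with the probe (2). The following hold for every plant in $\mathcal P$ and every admissible attack.

*(i) Polynomial critics.* If $J\ge C\log(2D)$, then

$$\mathcal I_D\ge\frac T\tau\,(c\tau^r)^D.\tag{7}$$

In particular, for $2T\le T_E\le1$ and $\tau=\lfloor T_E/(2T)\rfloor T$,

$$\mathcal I_D\ge\frac T{T_E}\,(cT_E^r)^D.\tag{8}$$

*(ii) Comparison with every experiment.* Let $\tau=T$ and $J\ge C\log(2D)$. For every experiment $x'$ on the same plant with $x'(0)=x(0)$, and every polynomial $P$ of degree at most $D$,

$$\|\Delta P\|_{x'}\le(T_E/T)^{CD}\,\|\Delta P\|_x.$$

*(iii) Analytic critics.* Let $J=\infty$, and let $\mathcal O\subset\mathbb C^n$ be a connected open neighborhood of $\Omega$. Every holomorphic $F$ with $|F|\le1$ on $\mathcal O$ satisfies

$$\operatorname{osc}_\Omega F\le4\Big(\frac\tau T\|\Delta F\|_x\Big)^{\theta},\qquad\theta=\frac c{\log(e/\tau)},\tag{9}$$

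where $c$ also depends on $\mathcal O$.

*Proof.* Apply Lemma 4 at $y^0=(x(0),x(\tau))$, and put $p=(y^0,0)$. Choose a constant $h_0\le h_1$ so small that, over time $h_0$, the lifted trajectory from $p$ stays in $U$ and $u_0(x(t))$ changes by at most $\eta$. Let $i\ge0$ be the least integer with $h:=b^{-i}\tau\le h_0$. Since $\tau\le1$, one has $i\le C$ and $c\tau\le h\le\tau$.

Consider the input $v(s)=((u+a)(hs),(u+a)(hs+\tau))$, with offset $v^0=(u_0(x(0)),u_0(x(\tau)))$. On each gap of generation at most $J-i$,

$$\varsigma_j(v_j-v_j^0)\ge\bar u_e-\bar a-\eta=\eta.$$

Hence $s\mapsto(x(hs),x(hs+\tau))$ lifts to a $(J-i,h)$-arc from $p$.

Given a nonconstant $F$, let $G:=F(y_2)-F(y_1)$, independent of the added variables. At each point of the arc, $G$ is a sum of $\tau/T$ window increments of $F$. Whenever $J-i$ meets the requirement of Proposition 1,

$$e^{\mu-2C_0\nu}\le\frac{2\tau}T\|\Delta F\|_x.\tag{10}$$

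Moreover, $\Theta_{p,h}(\mathbb B_1)\supset\Theta_p(\mathbb B_{h^r})\supset\mathbb B(p,ch^r)$, so

$$\max_{\mathbb B(x(\tau),ch^r)}|F-F(x(0))|\le e^\mu.\tag{11}$$

*(i)* Take $F=P$. Then $G\circ\Theta_{p,h}$ has degree at most $CD$, so $\nu\le CD$ by Lemma 1(b). Thus (10) applies when $J\ge C\log(2D)$, and

$$e^\mu\le C^D(\tau/T)\|\Delta P\|_x.\tag{12}$$

By (11) and Lemma 1(b), $\operatorname{osc}_\Omega P\le(Ch^{-r})^De^\mu$. This proves (7). The stated choice of $\tau$ lies in $[T_E/4,T_E/2]$, which gives (8).

*(ii)* Put $h_*:=2T_E/s_0$. If $h_*>h_1$, then $1/T\le CT_E/T$. The claim then follows from (7), since $\|\Delta P\|_{x'}\le\operatorname{osc}_\Omega P$ and $T_E/T\ge2$.

Suppose $h_*\le h_1$, and fix $t\in[T,T_E]$. Starting at $(x(0),x(T))$, move the window system in three stages.

1. Run backward for time $T$, with zero input in the first copy and retracing $x$ in the second.
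2. Run forward for time $T$, with zero input in the first copy and following $x'$ in the second. This reaches $(x'(0),x'(T))$.
3. Follow $x'$ in both copies until $(x'(t-T),x'(t))$.

The total duration is at most $2T_E=s_0h_*$. By the choice of $s_0$, the lifted path stays in

$$\Theta_{p,h_*}(\mathbb B_1)\subset\Theta_{p,h}(\mathbb B_{(h_*/h)^r}).$$

Lemma 1(b) gives $\|\Delta P\|_{x'}\le(h_*/h)^{CD}e^\mu$. Since $h_*/h\le CT_E/T$, (12) finishes the proof.

*(iii)* First assume $|F|\le1/2$. Decrease $h_0$ so that $\Theta_{p,h}(\mathbb B_e)$ projects into $\mathcal O^2$. Then $|G|\le1$ there, so $\nu\le-\mu$. By (10),

$$e^{(1+2C_0)\mu}\le(2\tau/T)\|\Delta F\|_x.$$

Next apply Lemma 1(a) to $\log|F-F(x(0))|\le0$. It first carries (11) to a ball of fixed radius, multiplying $\mu$ by a factor at least $c/\log(e/\tau)$. It then carries the bound along a chain of boundedly many balls in $\mathcal O$ to any point of $\Omega$, losing a fixed factor at each step. Hence

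$$\max_\Omega|F-F(x(0))|\le\exp\big(c\mu/\log(e/\tau)\big).$$

Combining the two estimates and applying them to $F/2$ gives (9). ∎

**Remark 1 (Switching and basis functions).** Parts (i) and (ii) need only $(2D)^C$ switches, and the single probe with $J=\infty$ serves all degrees. Part (iii) covers Gaussian radial bases, with an exponent independent of the number of basis functions.

**Remark 2 (The attack threshold).** The condition $\bar a<\bar u_e$ cannot be relaxed. If $\bar a\ge\bar u_e$, the attack $a=-u_{\rm ex}$ holds the plant at any equilibrium of $f+gu_0$, and $\mathcal I_D=0$.

## V. Lower Bounds on the Acquisition Time

### A. Limits for Every Experiment

A *manipulator* is a plant with $x=(x_1,x_2)\in\mathbb R^m\times\mathbb R^m$, $m\ge2$, and

$$\dot x_1=x_2,\qquad\dot x_2=f_2(x)+g_2(x)(u+a),\qquad\det g_2\ne0.\tag{13}$$

The fields $g_j$ and $[f,g_j]$ span the state space, so the rank condition of Assumption 1 holds with $r=2$. For a controllable linear plant, it holds with $r$ equal to the controllability index.

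**Theorem 2 (Informativity ceilings).**

(i) If $n\ge2$, every experiment of any duration on a plant in $\mathcal P$ satisfies

$$\mathcal I_D\le C\exp\big(-cD(1+T_E)^{-1/(n-1)}\big).$$

(ii) Consider a manipulator with any initial state, or a controllable linear plant with $x(0)=0$, with $r$ as above. Every experiment with $T_E\le1$ satisfies

$$\mathcal I_D\le\frac T{T_E}\,(CT_E^r)^D.\tag{14}$$

*Proof.* (i) The trajectory has length at most $CT_E$, so its $\rho$-neighborhood has volume at most $C(\rho^n+T_E\rho^{n-1})$. For $\rho=c(1+T_E)^{-1/(n-1)}$, this neighborhood misses some point $x_*\in\Omega$.

Let $R=\operatorname{diam}\Omega$, and let $\mathsf T_j$ be the Chebyshev polynomial of degree $j=\lfloor D/2\rfloor$. Put

$$P(x)=\mathsf T_j\Big(1+\frac{\rho^2-\|x-x_*\|^2}{R^2}\Big).$$

Then $|P|\le1$ on the trajectory, while $P(x_*)\ge\frac12(1+\rho/R)^j$. If $P(x_*)\ge3$, then $\mathcal I_D\le2/(P(x_*)-1)\le3/P(x_*)$. Otherwise, the last bound holds because $\mathcal I_D\le1$.

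(ii) There is a unit vector $\lambda$ with $|\lambda^\top\dot x(t)|\le Ct^{r-1}$ for every experiment. For a manipulator, take $\lambda=(\lambda_1,0)$ with $\lambda_1\perp x_2(0)$. For a linear pair $(\mathbf A,\mathbf B)$, take $\lambda$ orthogonal to the columns of $\mathbf B,\dots,\mathbf A^{r-2}\mathbf B$, and use variation of constants.

Let $P(x)=(\lambda^\top(x-x(0)))^D$. Integrating its derivative over one window gives

$$\|\Delta P\|_x\le T\cdot D\,(CT_E^r)^{D-1}\,CT_E^{r-1}.$$

Since $\Omega$ contains a ball, $\operatorname{osc}_\Omega P\ge c^D$. This proves (14). ∎

**Corollary 1 (Shortest acquisition time).** Take a plant as in Theorem 2(ii), with $x(0)$ interior to $\Omega$ and input bounds as in Assumption 2. Prescribe $L=T_E/T\ge2$ and a threshold $\sigma>0$, and set

$$T_*:=(L\sigma)^{1/(rD)}.$$

There are $c_0,c,C>0$, independent of $D$, $L$ and $\sigma$, such that the following hold whenever $T_*\le c_0$.

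(i) No experiment with $T_E<cT_*$ achieves $\mathcal I_D\ge\sigma$.

(ii) With $T_E=CT_*$, the probe used in (8) achieves $\mathcal I_D\ge\sigma$ under every admissible attack.

The same holds for the requirement that some stack satisfy $\sigma_{\min}(\mathbf\Phi)/\sqrt k\ge\sigma$, with constants also depending on $B$.

*Proof.* Solve (14) and (8) for $T_E$. A small $c_0$ ensures that $CT_*\le1$ and that the state remains in $\Omega$. The factors in Lemma 2 are at most exponential in $D$, so they change only the constants. ∎

For these plants, an unknown model and a worst-case attack together cost only a constant factor in time. At a fixed level $\sigma$ and large $D$, Theorem 2(i) also forces $T_E$ to grow at least like $D^{n-1}$ on every plant with $n\ge2$.

### B. Sinusoidal and Slowly Varying Probes

**Theorem 3 (Limits of regular probes).**

(i) Let $n\ge2$, let $f,g,u_0$ be real-analytic, and let $a=0$. Fix $T_E$ and a trajectory in $\Omega$ driven by a finite sum of sinusoids. Then $\mathcal I_D\le Ce^{-cN}$, where the constants depend on the trajectory but not on $D$.

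(ii) Let Assumption 2 hold for a manipulator, with $T_E\le1$ and $\bar a>0$. If the probe has total variation $V$ and

$$N>CD(1+V)/\bar a,$$

then some admissible attack gives $\mathcal I_D=0$. Here $C$ is independent of $\bar a$ and of the probe.

*Proof.* (i) The trajectory is analytic, so it extends boundedly to a Bernstein ellipse of $[0,T_E]$ with some parameter $\varrho>1$. By a dimension count, there is a nonzero $P$ of degree at most $D$, with $P(0)=0$, such that the Chebyshev coefficients of $P\circ x$ of orders $1,\dots,N-1$ vanish.

Normalize $\operatorname{osc}_\Omega P=1$. By Lemma 1(b), $|P\circ x|\le C^D$ on the ellipse. Its $j$th coefficient is therefore at most $2C^D\varrho^{-j}$ [18, Thm. 8.1]. Summing over $j\ge N$ gives $\|\Delta P\|_x\le C^D\varrho^{-N}$. Since $N\ge D^2/2$, the claim follows.

(ii) Partition $[0,T_E]$ into $S\le C(1+V)/\bar a$ intervals of length at most $c\bar a$, on whose interiors the probe oscillates by at most $\bar a/2$. On the interval starting at $t_i$, set

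$$\alpha_i:=f_2(x(t_i))+g_2(x(t_i))u(t_i^+),\qquad a:=g_2(x)^{-1}(\alpha_i-f_2(x))-u.$$

This attack vanishes at $t_i^+$ and satisfies $\|a(t)\|_\infty\le\bar a/2+C(t-t_i)\le\bar a$. It holds the acceleration at $\alpha_i$, so $x(t)$ is quadratic on each interval.

Making $P\circ x$ constant therefore imposes at most $2DS$ linear conditions on $P$. If $N>2DS$, a nonzero $P$ with $P(0)=0$ satisfies them all. ∎

**Remark 3 (Consequence for the critic gain).** Fix $T$ and $T_E\ge2T$ with $T\le1$. With the probe (2) and the stack of Lemma 2, the gain condition of [1, Thm. 2] can be met with $\alpha_cT_W\le\exp(CN^{1/n})$. In the setting of Theorem 3(i), with polynomially many samples, the same condition demands $\alpha_cT_W\ge c\exp(cN)$.

### C. Unmatched Disturbances

The model of [1] also allows disturbances outside the input channel. Theorem 1 cannot be extended to them.

**Theorem 4 (Infinite acquisition time).** Replace the first equation of (13) by $\dot x_1=x_2+d$, where $\|d\|\le\bar d$ and $0<\bar d\le1$. For every initial state, there are a nonconstant polynomial of degree at most $C\bar d^{-4}$ and a causal disturbance strategy that keeps this polynomial equal to zero. The strategy works against every input bounded by $M$, for as long as the state stays in $\Omega$. Hence $\mathcal I_D=0$ for $D\ge C\bar d^{-4}$, whatever the duration.

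*Proof.* See Appendix B. ∎

## VI. Analytical Illustration

The two-link manipulator of [1] has $n=4$, $m=2$ and $r=2$. Its inertia matrix has determinant $1.52-0.1225\cos^2q_2>0$, so it has the form (13). Summing the listed amplitudes bounds its attack and torque disturbance together by $\bar a=3.61$. Since $\bar u=8$, one may take $\bar u_e=4$ and any Lipschitz initial policy with $\|u_0\|_\infty<4$. The probe uses the base $b=33$.

With the ratio $T_E/T=6$ used in [1] and an interior initial state, Corollary 1 gives an acquisition time of order $\sigma^{1/(2D)}$ for small $\sigma$.

For a quartic critic, $N=69$. The best level scales as $T_E^8$ when $T_E\to0$, and the probe (2) attains this order under attack. A fixed sum of sinusoids, with a smooth initial policy and no attack, gives only $O(T_E^{69})$. Indeed, some nonconstant quartic $P$ makes the first $68$ derivatives of $P\circ x$ vanish at $t=0$.

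## VII. Discussion

The constants in Theorem 1 are uniform over the plant class and the attacks, but Step 1 of Lemma 5 obtains them by compactness. The results therefore give the scaling of the acquisition budget and not a numerical value for it. Smoothness of the plant is also a stronger assumption than the Lipschitz condition of [1].

Two quantitative gaps remain. For manipulators under a fixed positive attack bound, the number of switches needed by a binary open-loop probe lies between order $D^{n-1}$, by Theorem 3(ii), and $(2D)^C$. For long records, the dependence on $T_E$ in Theorem 2(i) is not shown to be attained.

The analysis concerns the replay matrix formed from exact state measurements. An attack also contributes to the Bellman–Isaacs residual of [1], and that contribution is not reduced here.

## VIII. Conclusion

This paper quantified the data-acquisition term in the predefined-time IRL deadline. On smooth strongly accessible plants confined to a compact domain, a Cantor-type binary probe makes arbitrarily short records informative under every matched attack of smaller amplitude. For polynomial critics and small thresholds, its acquisition time is optimal up to a constant factor on manipulators and on controllable linear plants started at the origin. Neither the amplitude condition nor the matching condition can be dropped.

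## Appendix A: Proof of Lemma 4

Two published results are used.

*Lifting* [19, Thm. 4]. Suppose that the brackets of length at most $r$ of smooth fields $X_j$ span at $y^0$. Let $\tilde n$ be the dimension of the free nilpotent Lie algebra of step $r$ on the same number of generators. Then there are smooth fields

$$\tilde X_j=X_j+\sum_{i>2n}\beta_{ji}\partial_i$$

near $(y^0,0)\in\mathbb R^{\tilde n}$ whose Hall brackets $Y_1,\dots,Y_{\tilde n}$, of lengths $w_1\le\dots\le w_{\tilde n}=r$, form a frame $\mathbf Y$.

*Algebraic privileged coordinates* [20, Sec. 4], [21, Sec. 2.1]. At any point $p$ where these brackets form a frame, there is a polynomial automorphism $\Theta_p$ with $\Theta_p(0)=p$ and Jacobian $\mathbf Y(p)$ at $0$. It has the following property: the Taylor series of the $i$th component of $\Theta_p^*\tilde X_j$ contains no monomial $z^\alpha$ with $w\cdot\alpha<w_i-1$. Its inverse is an affine map followed by a unipotent triangular polynomial map of degree at most $r$. The coefficients are continuous functions of $p$ and of a finite jet of the frame at $p$.

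The frame condition is open in both the point and the plant, with the $\beta_{ji}$ held fixed. By compactness of $\mathcal P\times\Omega^2$, finitely many liftings suffice. Each is used on a compact set of plants and on a closed ball $U$, with the frame condition valid on the doubled ball and with $(y^0,0)$ in the halved ball. This gives the uniform bounds on $\tilde X_j$ and $\Theta_p^{\pm1}$.

(a) For small $h_1$, the map $\Theta_{p,h}$ sends the real ball $\|z\|\le2$ into the doubled ball. Let $A_i$ be the $i$th component of $\Theta_p^*\tilde X_j$. The derivative $\partial^\alpha$ of the $i$th component of $X_j^{p,h}$ equals

$$h^{1-w_i+w\cdot\alpha}(\partial^\alpha A_i)(\delta_hz).$$

This is bounded if the exponent is nonnegative. Otherwise, Taylor's formula gives $(\partial^\alpha A_i)(\delta_hz)=O(h^{w_i-1-w\cdot\alpha})$, so it is bounded again.

The Hall brackets of the $X_j^{p,h}$ form the matrix

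$$\mathbf Y^{p,h}(z)=\delta_h^{-1}\,(\Theta_p^*\mathbf Y)(\delta_hz)\,\delta_h.$$

Its determinant is $1+O(h)$, and hence at least $1/2$ for small $h_1$.

(b) The map $\Psi$ sends $0$ to $z'$ and carries $X_j^{p',h}$ to $X_j^{p,h}$. For real $\zeta$ near $0$, its Jacobian is therefore

$$\partial\Psi(\zeta)=\mathbf Y^{p,h}(\Psi(\zeta))\,\mathbf Y^{p',h}(\zeta)^{-1}.$$

By (a) and repeated differentiation, the derivatives of $\Psi$ at $0$ of each order are uniformly bounded. The same argument applies to $\Psi^{-1}$ at $z'$. Both maps are polynomials of bounded degree. Consequently, for complex $\zeta$ with $\|\zeta\|\le1$,

$$\|\Psi(\zeta)-z'\|\le\Lambda\|\zeta\|,\qquad\|\Psi^{-1}(z'+\zeta)\|\le\Lambda\|\zeta\|.$$

These inequalities give (4). ∎

## Appendix B: Proof of Theorem 4

Let $q$ and $\omega$ be the first two components of $x_1$ and $x_2$, and disturb only these components. Choose $K_0\ge1$ such that $\|\omega\|,\|\dot\omega\|\le K_0$ while $x\in\Omega$. Put

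$$\epsilon=\bar d/4,\qquad K=\lceil\pi K_0/\epsilon\rceil,\qquad\kappa=\epsilon/K_0,\qquad\ell=\epsilon\kappa/K.$$

For each angle $\pi j/K$, $0\le j<K$, take the parallel lines in that direction with spacing $\ell$, one of which passes through $q(0)$. Call a direction *$\epsilon$-close* to a vector if some vector in that direction lies within $\epsilon$ of it. Every vector of norm at most $K_0$ has an $\epsilon$-close direction in this net.

The disturbance sets $\dot q$ as follows. At time $t_i=i\kappa$, suppose that $q$ lies on a line of the net that is $2\epsilon$-close to $\omega(t_i)$. This holds at $t_0=0$. Choose a velocity along this line with norm at least $\epsilon$ and within $3\epsilon$ of $\omega(t_i)$.

Keep this velocity until $q$ lies on a line that is $\epsilon$-close to $\omega(t_i)$. Distinct directions meet at an angle whose sine is at least $2/K$, so this takes time at most $\ell K/(2\epsilon)=\kappa/2$. Then follow the new line until $t_{i+1}$, with velocity equal to the projection of $\omega(t_i)$ onto it.

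During one step, $\omega$ changes by at most $\epsilon$. Thus $\|d\|=\|\dot q-\omega\|\le4\epsilon=\bar d$, and the new line is $2\epsilon$-close to $\omega(t_{i+1})$. By induction, $q$ never leaves the net.

At most $K(1+\operatorname{diam}\Omega/\ell)\le C\bar d^{-4}$ of the lines meet the projection of $\Omega$. The product of their affine equations is the required polynomial. ∎
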